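# Neumann-corrected regression adjustment: a short proof and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression adjustment with $p$ covariates in a completely randomized experiment on $n$ fixed units. The main theorem of Song (2025) asserts an expansion for the Neumann-corrected estimator of degree $d$, implying asymptotic normality up to about $p=n^{(d+2)/(d+3)}$. That theorem cannot be proved at its stated strength, because it is false. Without a leverage condition it fails for every $d$, and with diffuse leverage and bounded outcomes it still fails for every $d\ge2$. We give a short proof of a corrected theorem, using one telescoping identity and elementary moment bounds. Under diffuse leverage, the asserted expansion holds for $d\le1$, and for all $d$ when $p=o(n^{3/4})$. The exponent $3/4$ is sharp. With different correction weights, the same identity gives the asserted expansion at every degree, and normality whenever $p=o(n^{(d+2)/(d+3)})$.

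## 1 Introduction

Random assignment makes it possible to estimate a causal effect without modeling the outcomes. In the formulation of Neyman (1923), which we use throughout, the units and their potential outcomes are fixed, and every probability refers to the assignment.

Covariates can make such estimates more precise. Answering objections of Freedman (2008), Lin (2013) showed that a separate ordinary least squares (OLS) fit in each arm does no asymptotic harm when $p$ is fixed. When $p$ grows, this estimator has a bias of order $p/n$. Lei and Ding (2021) removed its leading part and proved normality up to about $p=n^{2/3}$.

Song (2025) proposed to go further by expanding the inverse sample covariance in a Neumann series and estimating the means of its first $d+1$ terms. Theorem 3 of that paper states that, apart from the tail of the series, the resulting error is $o_P(n^{-1/2})$. A simpler proof has to begin by correcting this statement. The corrections use fitted residuals, which leave an error of order $(p/n)^2$ however large $d$ is.

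### 1.1 Contributions

1. *A telescoping identity* (Section 3). We expand the OLS remainder by a leave-one-out recursion. Each step gains a square root of the maximum leverage.

2. *A short proof of the corrected theorem* (Section 4). We bound the error of Song's estimator at every degree. We also obtain the full advertised range of $p$ for a variant with different weights. The proof needs no swap sensitivities, Poincaré inequality, Johnson-graph spectrum or combinatorial formula for the weights.

3. *Counterexamples* (Section 5). Two explicit populations show that the original statement is false and that our bound for Song's estimator is attained.

### 1.2 Related work

To our knowledge, Appendix D of Song (2025) is the only argument offered for the theorem at general $d$. We take the estimator and the assumptions from that paper and rely on none of its results.

The closest established results are those of Lei and Ding (2021) and Chiang, Matsushita and Otsu (2023). With $\kappa$ the maximum leverage, the former treat essentially the case $d=0$ under $\kappa^2p\log p\to0$. Our bound involves $\kappa^3p$, which also appears, with logarithms, in the remainder for the leave-one-out estimator of the latter. Lu, Yang and Wang (2023) and Zhao et al. (2024) already reach $p=o(n)$ with estimators based on the pooled covariance. We therefore claim no record for the dimension.

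Several of our ideas have precedents. Removing a unit's influence on its own weight is the principle of leave-one-out adjustment (Wu and Gagnon-Bartsch, 2018) and of higher-order influence functions (Robins et al., 2008). Bounding an error by covariate imbalance times regression error is the principle of residual balancing (Athey, Imbens and Wager, 2018). Our comparison of complete and Bernoulli randomization is a form of the norm comparison of Filmus and Mossel (2019). We prove it using the symmetrization of Minsky and Papert (1969). The orthogonal expansions are standard (O'Donnell, 2014).

## 2 Setup and background

**Notation.** For $v,w\in\mathbb R^n$, let $\langle v,w\rangle=v^\top w/n$ and $\|v\|_n^2=\langle v,v\rangle$. Products such as $vw$ and $w^2$ are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The degree $d$ is fixed, $p\ge1$, and $n$ is large. Constants in $\lesssim$ depend only on $d$ and on the constants in the assumptions in force.

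### 2.1 Regression adjustment

The potential outcomes are $y^{(1)},y^{(0)}\in\mathbb R^n$, and the estimand is $\tau=\langle\mathbf 1,y^{(1)}-y^{(0)}\rangle$. The treated set $\mathcal S_1$ is a uniform subset of $[n]$ of size $n_1$, with $n_1/n\to\rho\in(0,1)$. Its complement $\mathcal S_0$ has size $n_0$.

The covariate matrix $X$ has rows $x_i^\top$ and satisfies $\mathbf 1^\top X=0$ and $X^\top X=nI_p$. Define
$$P=(\mathbf 1\mathbf 1^\top+XX^\top)/n,\qquad h_i=P_{ii}=(1+\|x_i\|^2)/n,\qquad \kappa=\max_ih_i .$$
Since $P$ is an orthogonal projection of rank $p+1$,
$$\sum_jP_{ij}^2=h_i,\qquad |P_{ij}|\le\kappa,\qquad \sum_ih_i=p+1,\qquad p/n\le\kappa\le1 .$$
The population residuals are $r^{(a)}=(I-P)y^{(a)}=y^{(a)}-\mu_a\mathbf 1-X\beta_a$, so $\tau=\mu_1-\mu_0$.

We usually work in one arm and drop the index $a$. Its units form a set $\mathcal S$ of size $m$, and we put
$$q=m/n,\qquad s=(1-q)/q,\qquad t_i=\mathbb I\{i\in\mathcal S\}/q,\qquad z=t-\mathbf 1 .$$
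Let $\bar x$ and $\bar r$ be the means over $\mathcal S$, and define
$$\Sigma=\frac1m\sum_{i\in\mathcal S}(x_i-\bar x)(x_i-\bar x)^\top,\qquad \Delta=I_p-\Sigma,\qquad u(w)=\frac1m\sum_{i\in\mathcal S}(x_i-\bar x)w_i,\qquad u=u(r).$$

Let $(\hat\mu,\hat\beta)$ be an OLS fit on $\mathcal S$. Write $\hat r=y-\hat\mu\mathbf 1-X\hat\beta$, which is observed on $\mathcal S$, and $f=r-\hat r$. The definitions and the normal equations give
$$Pr=0,\qquad Pf=f,\qquad P(t\hat r)=0,\qquad zt=st. \tag{1}$$
They also give $\hat\mu-\mu=\bar r-\mathsf R$, where
$$\mathsf R=\bar x^\top(\hat\beta-\beta)=\langle z,f\rangle,\qquad \Sigma(\hat\beta-\beta)=u. \tag{2}$$
Hence $\hat\tau_{\rm OLS}=\hat\mu_1-\hat\mu_0$ satisfies
$$\hat\tau_{\rm OLS}-\tau=\hat\tau^{\rm res}-(\mathsf R_1-\mathsf R_0),\qquad \hat\tau^{\rm res}=\bar r_1-\bar r_0 .$$

### 2.2 Neumann corrections

If $\|\Delta\|<1$, then $\mathsf R=\sum_{k\ge0}\mathsf R^{[k]}$ with $\mathsf R^{[k]}=\bar x^\top\Delta^ku$. Song's weights, corrections and estimator are
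$$\xi_i^{[k]}=\mathbb E\big[\bar x^\top\Delta^k(x_i-\bar x)\bigm| i\in\mathcal S\big],\qquad \widehat{\mathsf R}^{[k]}=\langle\xi^{[k]},t\hat r\rangle,$$
$$\hat\tau^{[d]}=\hat\tau_{\rm OLS}+\sum_{k=0}^d\big(\widehat{\mathsf R}_1^{[k]}-\widehat{\mathsf R}_0^{[k]}\big).$$
Because $\Pr(i\in\mathcal S)=m/n$, every fixed $w\in\mathbb R^n$ satisfies
$$\langle\xi^{[k]},w\rangle=\mathbb E\big[\bar x^\top\Delta^ku(w)\big]. \tag{3}$$

## 3 Method: a leave-one-out recursion

### 3.1 Motivation and intuition

By (1) and (2), $\mathsf R=\langle Pz,f\rangle$ is the inner product of an imbalance and a regression error. The imbalance has size about $\sqrt\kappa$, because the $z_i$ are centered and nearly independent. The same cancellation occurs in $P(zv)$ whenever $v_i$ is a low-degree polynomial that does not involve $z_i$. We arrange for every successive imbalance to have this form.

### 3.2 The recursion and its identity

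Keep $q$ fixed and regard $z$ as a function of an arbitrary subset $\mathcal S\subseteq[n]$. Since $z_i$ takes two values, any function $e_i$ of $\mathcal S$ is uniquely of the form $b_i+z_ig_i$ with $b_i$ and $g_i$ free of $z_i$. Explicitly,
$$b_i=q\,e_i(\mathcal S\cup\{i\})+(1-q)\,e_i(\mathcal S\setminus\{i\}),\qquad g_i=q\,\big[e_i(\mathcal S\cup\{i\})-e_i(\mathcal S\setminus\{i\})\big].$$

**Definition 3.1.** Start from $v^{[0]}=\mathbf 1$. For $k\ge0$, use this splitting in each coordinate to define
$$e^{[k]}=P(zv^{[k]})=b^{[k]}+zg^{[k]},\qquad v^{[k+1]}=g^{[k]}-b^{[k]} .$$
The *leave-one-out corrections* and the corresponding estimator are
$$\widetilde{\mathsf R}^{[k]}=s\langle g^{[k]},t\hat r\rangle,\qquad \tilde\tau^{[d]}=\hat\tau_{\rm OLS}+\sum_{k=0}^d\big(\widetilde{\mathsf R}_1^{[k]}-\widetilde{\mathsf R}_0^{[k]}\big).$$

The weights $g^{[k]}$ depend only on $X$ and the assignment.

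**Example 1 (Degrees 0 and 1).** We have $g^{[0]}=h$, so $\tilde\tau^{[0]}$ is the estimator of Lei and Ding. Next, $v_j^{[1]}=h_j-\sum_{l\ne j}P_{jl}z_l$. Reading off the coefficient of $z_i$ in $e^{[1]}_i=\sum_jP_{ij}z_jv_j^{[1]}$ gives
$$g^{[1]}=h^2-Bz,\qquad B_{ij}=(h_i+P_{ij})P_{ij}\,\mathbb I\{i\ne j\}. \tag{4}$$

**Proposition 1 (Telescoping identity).** For every assignment,
$$\sum_{k=0}^d\widetilde{\mathsf R}^{[k]}-\mathsf R=\sum_{k=1}^{d+1}\langle zv^{[k]},r\rangle-\langle e^{[d+1]},f\rangle. \tag{5}$$

*Proof.* By definition, $e^{[k]}=tb^{[k]}+zv^{[k+1]}$. The relations (1) give
$$\langle tb^{[k]},r\rangle=-\langle zv^{[k+1]},r\rangle,\qquad \langle tb^{[k]},\hat r\rangle=\langle e^{[k]}-zg^{[k]},t\hat r\rangle=-\widetilde{\mathsf R}^{[k]},$$
and $\langle zv^{[k+1]},f\rangle=\langle e^{[k+1]},f\rangle$. As $f=r-\hat r$,
$$\langle e^{[k]},f\rangle=\widetilde{\mathsf R}^{[k]}-\langle zv^{[k+1]},r\rangle+\langle e^{[k+1]},f\rangle .$$
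Sum over $k\le d$ and use $\langle e^{[0]},f\rangle=\mathsf R$. ∎

## 4 Main results

### 4.1 Assumptions

The following conditions are those of Song (2025). Throughout, $\|r^{(1)}\|_n$ and $\|r^{(0)}\|_n$ are bounded, and $\delta$ is held fixed as $n$ grows.

**Assumption 1 (Envelopes).** For each $\delta\in(0,1)$, there are deterministic numbers $\alpha_n,\beta_n,\gamma_n$, depending on $\delta$, and an event $\Omega_\delta$ of probability at least $1-\delta$ on which both arms satisfy
$$\|\Delta\|\le\alpha_n<1,\qquad\|u\|\le\beta_n,\qquad\|\bar x\|\le\gamma_n .$$

**Assumption 2 (Residual regularity).** We have $\|r^{(a)}\|_n^2\to v_a>0$, $\|r^{(1)}-r^{(0)}\|_n^2\to v_\tau$, and $\max_{a,i}|r_i^{(a)}|=o(\sqrt n)$.

**Assumption 3 (Diffuse leverage).** We have $\kappa\lesssim p/n$ and $\kappa\log n\to0$.

Write
$$\varepsilon_n^{[d]}(\delta)=\frac{2\alpha_n^{d+1}\beta_n\gamma_n}{1-\alpha_n},\qquad \sigma^2_{\rm res}=\frac{v_1}\rho+\frac{v_0}{1-\rho}-v_\tau .$$

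*Remark 4.1 (Canonical envelopes).* By Lemma A.4, Assumption 3 implies Assumption 1 with $\alpha_n=C_\delta\sqrt{p\log(2p)/n}$ and $\beta_n=\gamma_n=C_\delta\sqrt{p/n}$. These are the rates that Song uses, and they give
$$\varepsilon_n^{[d]}(\delta)\asymp(p/n)^{(d+3)/2}(\log 2p)^{(d+1)/2}. \tag{6}$$

### 4.2 The corrected theorem

Song's Theorem 3 asserts that Assumption 1 and $p=o(n)$ imply, for every $d$,
$$\hat\tau^{[d]}-\tau=\hat\tau^{\rm res}+\Gamma_n+o_P(n^{-1/2}),\qquad \Pr\big(|\Gamma_n|\le\varepsilon_n^{[d]}(\delta)\big)\ge1-\delta\ \text{ for each }\delta. \tag{$\star$}$$
Section 5 refutes this. The following holds under the same hypotheses. Let
$$\eta_d=\sqrt{(\kappa+\kappa^{d+2}p)/n}.$$

**Theorem 2 (Rate of convergence).** Suppose that Assumption 1 holds, and fix $d\ge0$. With probability at least $1-2\delta$,
$$\big|\hat\tau^{[d]}-\tau-\hat\tau^{\rm res}\big|\lesssim\frac{\eta_1}{\delta(1-\alpha_n)},\qquad \big|\tilde\tau^{[d]}-\tau-\hat\tau^{\rm res}\big|\lesssim\frac{\eta_d}{\delta(1-\alpha_n)} .$$

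In particular, $(\star)$ holds with $\Gamma_n=0$ if $\kappa^3p\to0$ and $\alpha_n$ stays away from $1$ for each $\delta$.

**Corollary 3 (Diffuse leverage).** Suppose that Assumption 3 holds, and use the canonical envelopes.

1. Song's estimator $\hat\tau^{[d]}$ satisfies $(\star)$ if $d\le1$ or $p=o(n^{3/4})$.
2. The estimator $\tilde\tau^{[d]}$ satisfies $(\star)$ for every $d$.
3. Under Assumption 2 as well, $\sqrt n(\hat\tau^{[d]}-\tau)\Rightarrow\mathcal N(0,\sigma^2_{\rm res})$ if $p=o(n^{3/4})$. The same limit holds for $\tilde\tau^{[d]}$ if $p=o(n^{(d+2)/(d+3)})$.

*Proof.* Let $D$ be the estimator minus $\tau+\hat\tau^{\rm res}$. Put $\omega=\sqrt p/n=o(n^{-1/2})$ and $\omega_k=(p/n)^{(k+3)/2}$. Theorem 2 gives $D=O_P(\omega+\omega_1)$ for $\hat\tau^{[d]}$ and $D=O_P(\omega+\omega_d)$ for $\tilde\tau^{[d]}$. Under the growth conditions in part 3, $D=o_P(n^{-1/2})$, and we take $\Gamma_n=0$.

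In the remaining cases of parts 1 and 2, $D=O_P(\omega+\omega_d)$. For those $n$ with $p\le\sqrt n$, we have $\omega_d\le n^{-3/4}$ and again take $\Gamma_n=0$. For the others, take $\Gamma_n=D\omega_d/(\omega+\omega_d)$. Then $D-\Gamma_n=O_P(\omega)$, and $\Gamma_n=o_P(\varepsilon_n^{[d]})$ because the logarithm in (6) diverges.

For part 3, write $\sqrt n\,\hat\tau^{\rm res}=\sum_{i\in\mathcal S_1}c_i$ with $c_i=\sqrt n\,(r_i^{(1)}/n_1+r_i^{(0)}/n_0)$. These numbers sum to zero, $\max_i|c_i|\to0$, and the variance $\frac{n_1n_0}{n(n-1)}\sum_ic_i^2$ tends to $\sigma_{\rm res}^2$. By Hájek (1960), such a sum is asymptotically normal after standardization when $\max_ic_i^2/\sum_ic_i^2\to0$ and $n_1/n\to\rho\in(0,1)$. This covers $\sigma^2_{\rm res}>0$, and Chebyshev's inequality covers $\sigma^2_{\rm res}=0$. ∎

### 4.3 Proof sketch of Theorem 2

Each application of $v\mapsto P(zv)$ multiplies second moments by $O(\kappa)$. The sum on the right of (5) therefore has order $\sqrt{\kappa/n}$, and the last term has order $\sqrt{\kappa^{d+2}p/n}$. This proves the bound for $\tilde\tau^{[d]}$.

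For Song's estimator, we show that $\tilde\tau^{[1]}$ and $\hat\tau^{[d]}$ both lie within order $\eta_1$ of $\tilde\tau^{[0]}$. The first comparison uses (4) and the second uses (3). Appendix B contains the complete proof.

## 5 Counterexamples

### 5.1 Failure under diffuse leverage

Let $n=4pK$ and $n_1=n_0=n/2$. For each coordinate vector $\mathbf e_j$ of $\mathbb R^p$, give $K$ units the covariate $\sqrt{2p}\,\mathbf e_j$ and $K$ units the covariate $-\sqrt{2p}\,\mathbf e_j$. Set $r_i=1$ for these $n/2$ units. For the other $n/2$ units, set $x_i=0$ and $r_i=-1$. Take $y^{(1)}=2r$ and $y^{(0)}=r$.

Then $X$ is normalized, $Pr=0$, $\tau=0$ and $\kappa=(2p+1)/n$. Assumption 2 holds with $\sigma^2_{\rm res}=9$. If $p\log n=o(n)$, Assumptions 1 and 3 hold too.

**Theorem 4 (Sharpness).** In this population, suppose that $p\gtrsim n^{3/4}$ and $p\log n=o(n)$. Then
$$\hat\tau^{[d]}-\tau-\hat\tau^{\rm res}=-\big(\chi_d+o_P(1)\big)(p/n)^2,$$
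where $\chi_0=4$, $\chi_1=3$, and $\chi_d=1$ for all $d\ge2$.

Take $(p,K)=(j^7,j^2)$ with $j\to\infty$, so that $p\asymp n^{7/9}$. For $d\ge2$, (6) gives $\varepsilon_n^{[d]}=o(n^{-1/2})$, yet $\sqrt n(\hat\tau^{[d]}-\tau)\to-\infty$ in probability. This refutes $(\star)$, and also Theorem 4 and Corollary 5 of Song (2025).

With $(p,K)=(j^3,j)$, the limit is $\mathcal N(-\chi_d/8,\,9)$. Thus $o(n^{3/4})$ in part 3 of Corollary 3 cannot be replaced by $O(n^{3/4})$ at any degree.

*Remark 5.1.* The original argument has two gaps, both in Appendix D.2 of Song (2025). Step 3-b obtains a variance bound of order $p/n$ and treats it as $o(1/n)$. Step 3-c applies Chebyshev's inequality to $\widehat{\mathsf R}^{[k]}-\mathsf R^{[k]}$ without bounding its mean. In our example this difference has order $(p/n)^2$ already at $k=0$. Hence $\Gamma_n$ in Corollary 3 cannot in general be taken to be the Neumann tail.

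### 5.2 Failure without a leverage condition

**Proposition 5.** There are populations with $p=1$ and bounded $\|r^{(a)}\|_n$, and envelopes satisfying Assumption 1, for which $(\star)$ fails at every $d\ge0$.

Both results are proved in Appendix C.

## 6 Conclusion

Under diffuse leverage, Song's estimator has the same worst-case range of centered asymptotic normality at every degree, namely $p=o(n^{3/4})$. The obstruction is the use of fitted residuals with deterministic Neumann weights. Weights from the leave-one-out recursion remove it and recover the proposed exponents $(d+2)/(d+3)$ without logarithmic losses.

We have not shown that the rate $\eta_d$ is optimal for $\tilde\tau^{[d]}$. Efficient computation of its weights, growing degrees and variance estimation are also left open.

# Supplementary Material

- **Appendix A** proves the moment bounds and verifies the canonical envelopes.
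- **Appendix B** proves Theorem 2.
- **Appendix C** verifies the counterexamples.

## A Helper lemmas

Write $\mathbb E^*$ for expectation when each unit enters $\mathcal S$ independently with probability $q$. Under this law the $z_i$ are independent, with mean $0$ and variance $s$. The symbol $\mathbb E$ still refers to complete randomization. Polynomials in $z$ may take values in any Euclidean space.

**Lemma A.1 (Comparison of designs).** If $F$ is a polynomial of degree at most $k$, then $\mathbb E\|F\|^2\le C_{k,\rho}\,\mathbb E^*\|F\|^2$.

*Proof.* Given $|\mathcal S|=N$, a product of $j$ distinct inclusion indicators has mean $\binom Nj/\binom nj$. Hence $\varphi(N)=\mathbb E^*[\,\|F\|^2\mid|\mathcal S|=N]$ is a polynomial of degree below $J=2k+1$, nonnegative on $\{0,\dots,n\}$. Its $J$th finite difference with step $l$ vanishes, so
$$\mathbb E\|F\|^2=\varphi(m)\le2^J\sum_{j=1}^J\varphi(m+jl),\qquad 1\le l\le\lceil\sqrt n\rceil .$$
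Averaging over $l$ gives $\varphi(m)\le J2^Jn^{-1/2}\sum_N\varphi(N)$, where the sum runs over $m<N\le m+J\lceil\sqrt n\rceil$. By Stirling's formula, each such $N$ has $\mathrm{Binomial}(n,q)$ probability at least $c_{k,\rho}\,n^{-1/2}$. ∎

**Lemma A.2 (Leave-one-out sums).** If each $V_i$ has degree at most $k$ and is free of $z_i$, then
$$\mathbb E^*\Big\|\sum_iz_iV_i\Big\|^2\le(k+1)\,s\sum_i\mathbb E^*\|V_i\|^2 .$$

*Proof.* The monomials $z_I=\prod_{j\in I}z_j$ are orthogonal, with $\mathbb E^*z_I^2=s^{|I|}$. Expand $V_i=\sum_{I\not\ni i}c_{i,I}z_I$. The coefficient of $z_I$ in $\sum_iz_iV_i$ is $\sum_{i\in I}c_{i,I\setminus\{i\}}$, and only sets with $|I|\le k+1$ occur. Apply Cauchy–Schwarz to each coefficient. ∎

For fixed $w\in\mathbb R^n$, put
$$L_w=\frac1n\sum_iz_iw_ix_i,\qquad M=\frac1n\sum_iz_ix_ix_i^\top,\qquad\lambda_w^2=\langle h,w^2\rangle\le\kappa\|w\|_n^2 .$$
When $|\mathcal S|=m$, we have
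$$\bar x=L_{\mathbf 1},\qquad\Delta=\bar x\bar x^\top-M,\qquad u(w)=L_w-\langle z,w\rangle\bar x\quad\text{if }Pw=0. \tag{7}$$
The normalization of $X$ gives $\|X^\top w/n\|\le\|w\|_n$ and $\|M\|\le\max_i|z_i|$. Thus $\|\bar x\|\lesssim1$ and $\|\Delta\|\lesssim1$ for every assignment.

**Lemma A.3 (Linear and quadratic statistics).**
$$\mathbb E\langle z,w\rangle^2\lesssim\|w\|_n^2/n,\qquad\mathbb E\|L_w\|^4\lesssim\lambda_w^4,\qquad\mathbb E\|\Delta L_w\|^2\lesssim\kappa\lambda_w^2 .$$

*Proof.* The first bound follows from Lemma A.1. Since $z_i^2=s+(s-1)z_i$, any fixed coefficients $c_{ij}$ satisfy
$$\sum_{i,j}z_iz_jc_{ij}=s\sum_ic_{ii}+\sum_iz_i\Big[(s-1)c_{ii}+\sum_{j\ne i}z_jc_{ij}\Big].$$
By Lemmas A.1 and A.2, this has second moment $\lesssim\|\sum_ic_{ii}\|^2+\sum_{i,j}\|c_{ij}\|^2$.

For $\|L_w\|^2$, take $c_{ij}=n^{-2}w_iw_jx_i^\top x_j$. Both terms are then at most $\lambda_w^4$. For $ML_w$, take $c_{ij}=n^{-2}x_i(x_i^\top x_j)w_j$. Then
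$$\Big\|\sum_ic_{ii}\Big\|^2\le\|hw\|_n^2\le\kappa\lambda_w^2,\qquad\sum_{i,j}\|c_{ij}\|^2\le\frac{\kappa}{n^2}\sum_j\|x_j\|^2w_j^2\le\kappa\lambda_w^2 .$$
Finally, $\|\bar x\bar x^\top L_w\|\lesssim\|L_{\mathbf 1}\|\|L_w\|$, whose second moment is $\lesssim\lambda_{\mathbf 1}^2\lambda_w^2\le\kappa\lambda_w^2$. ∎

The last lemma is not needed for Theorem 2.

**Lemma A.4 (Canonical envelopes).** Under Assumption 3, $\|\Delta\|=O_P(\sqrt{p\log(2p)/n})$ and $\|u\|+\|\bar x\|=O_P(\sqrt{p/n})$.

*Proof.* The second bound follows from (7) and Lemma A.3. For the first, we use the matrix Chernoff inequality without replacement (Tropp, 2011, Theorem 2.2). For positive semidefinite matrices $W_1,\dots,W_n$ with average $I_p$ and norms at most $\Lambda$, it gives
$$\Pr\Big(\Big\|\frac1m\sum_{i\in\mathcal S}W_i-I_p\Big\|\ge\epsilon\Big)\le2p\,e^{-m\epsilon^2/(3\Lambda)},\qquad0<\epsilon<1 .$$
Taking $W_i=x_ix_i^\top$ and $\Lambda=n\kappa$ bounds $\|M\|$, and $\|\Delta\|\le\|M\|+\|\bar x\|^2$. ∎

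## B Deferred proof of Theorem 2

Fix an arm. For a random variable $Z$, write $Z\preceq\eta$ if $\mathbb E[\,|Z|\,\mathbb I_{\Omega_\delta}]\lesssim\eta/(1-\alpha_n)$. By Markov's inequality, it suffices to prove
$$\sum_{k\le d}\widetilde{\mathsf R}^{[k]}-\mathsf R\preceq\eta_d,\qquad\sum_{k\le d}\widehat{\mathsf R}^{[k]}-\mathsf R\preceq\eta_1. \tag{8}$$

**Step 1. Bounding the telescoping identity.** On $\Omega_\delta$, we have $f=(\bar r-\bar x^\top\Sigma^{-1}u)\mathbf 1+X\Sigma^{-1}u$ and $\bar r=\langle z,r\rangle$. By (7), $\|f\|_n\lesssim(|\bar r|+\|L_r\|)/(1-\alpha_n)$. Lemma A.3 yields
$$\mathbb E\big[\|f\|_n^2\,\mathbb I_{\Omega_\delta}\big]\lesssim\kappa/(1-\alpha_n)^2. \tag{9}$$

By construction, $v_i^{[k]}$ has degree at most $k$ and is free of $z_i$. We claim that, uniformly in $i$,
$$\mathbb E^*(v_i^{[k]})^2\lesssim\kappa^k,\qquad\mathbb E^*(e_i^{[k]})^2\lesssim\kappa^kh_i .$$
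The first bound is trivial for $k=0$. At any $k$, it implies the second by Lemma A.2 and $\sum_jP_{ij}^2=h_i$. The second implies the first at $k+1$, because
$$\mathbb E^*(e^{[k]}_i)^2=\mathbb E^*(b_i^{[k]})^2+s\,\mathbb E^*(g_i^{[k]})^2 .$$
This proves the claim. Lemmas A.1 and A.2 now give
$$\mathbb E\langle zv^{[k]},r\rangle^2\lesssim\kappa^k/n,\qquad\mathbb E\|e^{[d+1]}\|_n^2\lesssim\kappa^{d+1}p/n .$$
Insert these bounds and (9) into (5). Cauchy–Schwarz gives the first half of (8).

**Step 2. Dropping the degree-one correction.** Let $g=g^{[1]}$. By (4) and $t\hat r=r+zr-tf$,
$$\langle g,t\hat r\rangle=\langle h^2,r\rangle-\langle z,B^\top r\rangle+\langle zg,r\rangle-\langle g,tf\rangle .$$
The matrix $(P_{ij}^2)$ is symmetric and nonnegative with row sums at most $\kappa$. Since $B=\operatorname{diag}(h)P+(P_{ij}^2)-2\operatorname{diag}(h^2)$, it follows that $\|B\|\le4\kappa$. Also,
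$$\|h^2\|_n^2\lesssim\kappa^3p/n,\qquad\mathbb E^*g_i^2=h_i^4+s\sum_jB_{ij}^2\lesssim\kappa^2h_i .$$

The first term is therefore $O(\eta_1)$. By Lemmas A.1–A.3, the next two have second moments $\lesssim\kappa^2/n$. The last is $\preceq\eta_1$ by (9), since $\mathbb E\|g\|_n^2\lesssim\kappa^2p/n$. Thus $\widetilde{\mathsf R}^{[1]}\preceq\eta_1$, and Step 1 with $d=1$ gives
$$s\langle h,t\hat r\rangle-\mathsf R\preceq\eta_1. \tag{10}$$

**Step 3. Passing to the Neumann weights.** The vector $t\hat r$ lies in the kernel of $P$, and $\|t\hat r\|_n\le\|tr\|_n\lesssim1$ by least squares. In view of (10), it remains to prove
$$\Big|\Big\langle\sum_{k\le d}\xi^{[k]}-sh,\ w\Big\rangle\Big|\lesssim\eta_1\qquad\text{for all }w\text{ with }Pw=0,\ \|w\|_n\le1. \tag{11}$$

Fix such a $w$, and note that $\kappa\lambda_{\mathbf 1}\lambda_w\lesssim\sqrt{\kappa^3p/n}\le\eta_1$. By Lemma A.3, $\mathbb E[\,|\langle z,w\rangle|\,\|\bar x\|^2]\lesssim\kappa/\sqrt n\le\eta_1$. So (3) and (7) give
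$$\langle\xi^{[k]},w\rangle=\mathbb E[\bar x^\top\Delta^kL_w]+O(\eta_1).$$

*Case $k\ge2$.* Since $\|\Delta\|\lesssim1$, Lemma A.3 gives
$$|\mathbb E[\bar x^\top\Delta^kL_w]|\lesssim\mathbb E\big[\|\Delta L_{\mathbf 1}\|\,\|\Delta L_w\|\big]\lesssim\kappa\lambda_{\mathbf 1}\lambda_w\lesssim\eta_1 .$$

*Case $k=0$.* We have $\mathbb E z_iz_j=s(n\delta_{ij}-1)/(n-1)$, where $\delta_{ij}$ is the Kronecker symbol. As $X$ and $w$ are centered,
$$\mathbb E[\bar x^\top L_w]=\frac{sn}{n-1}\langle h,w\rangle=s\langle h,w\rangle+O(\kappa/n).$$

*Case $k=1$.* The part $\bar x\bar x^\top$ of $\Delta$ contributes at most $\mathbb E[\|L_{\mathbf 1}\|^3\|L_w\|]\lesssim\lambda_{\mathbf 1}^3\lambda_w\lesssim\eta_1$, by Hölder's inequality. For the other part, $\sum_jz_j=0$ gives
$$\bar x^\top ML_w=n^{-3}\sum_{i,j,l}z_iz_jz_l\;x_i^\top(x_jx_j^\top-I_p)\,x_lw_l .$$
By exchangeability,
$$\mathbb Ez_iz_jz_l=c_0+c_1(\delta_{ij}+\delta_{jl}+\delta_{il})+c_2\delta_{ij}\delta_{jl},$$
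with bounded $c_0,c_1,c_2$. The sums $\sum_ix_i$, $\sum_j(x_jx_j^\top-I_p)$ and $\sum_lx_lw_l$ all vanish, so only the $c_2$ term survives. Hence
$$|\mathbb E[\bar x^\top ML_w]|=\frac{|c_2|}{n^3}\Big|\sum_i(\|x_i\|^4-\|x_i\|^2)w_i\Big|\lesssim\|h^2\|_n\lesssim\eta_1 .$$

Summing over $k\le d$ proves (11), and with it the second half of (8). ∎

## C Deferred proofs for Section 5

Both examples use the following observation. The weights $\xi^{[k]}$ are unchanged when one orthogonal map is applied to all the $x_i$, and relabeling the units permutes them. They sum to zero, by (3) with $w=\mathbf 1$. In each example these symmetries have two orbits of units, and $r$ is centered and constant on each orbit. Therefore $\xi^{[k]}$ is a multiple of $r$, and (3) identifies the multiple:
$$\widehat{\mathsf R}^{[k]}=\mathbb E[\mathsf R^{[k]}]\,\frac{\langle r,t\hat r\rangle}{\|r\|_n^2}. \tag{12}$$
In both examples $q=1/2$, so $z_i=\pm1$.

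### C.1 Proof of Theorem 4

Let $\nu=p/n$, so that $\nu\to0$ and $n^{-1/2}=O(\nu^2)$. Consider an arm with outcome vector $r$. Signed permutations of the coordinates supply the symmetry needed for (12). Since $x_ir_i=x_i$ for every unit,
$$u=(1-\bar r)\bar x,\qquad\mathsf R^{[k]}=(1-\bar r)\,\bar x^\top\Delta^k\bar x .$$
Here $|\bar r|\le1$ and $\mathbb E\bar r^2\lesssim1/n$.

**Step 1. The Neumann terms.** Let $A_j^\pm$ be the sum of $z_i$ over the $K$ units with $x_i=\pm\sqrt{2p}\,\mathbf e_j$. The matrix $M$ is diagonal, and
$$(L_{\mathbf 1})_j=\frac{\sqrt{2p}}n(A_j^+-A_j^-),\qquad M_{jj}=\frac{A_j^++A_j^-}{2K}.$$
Put $Q_l=L_{\mathbf 1}^\top M^lL_{\mathbf 1}$, so that $|Q_l|\le Q_0\le1$. Under $\mathbb E^*$, each $Q_l$ is a sum of $p$ independent terms, and its variance is at most $p\,\mathbb E^*(L_{\mathbf 1})_1^4\le3p/n^2$. Sign symmetry and $\operatorname{Var}^*((A_j^\pm)^2)=2K(K-1)$ give
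$$\mathbb E^*Q_0=\nu,\qquad\mathbb E^*Q_1=0,\qquad\mathbb E^*Q_2=2\nu^2(1-1/K).$$

By (7), $\bar x^\top\Delta^k\bar x=\Phi_k(Q_0,\dots,Q_k)$ for a fixed polynomial $\Phi_k$ without constant term. In particular,
$$\Phi_0=Q_0,\qquad\Phi_1=Q_0^2-Q_1,\qquad\Phi_2=Q_0^3-2Q_0Q_1+Q_2 .$$
Let $\phi_k=\Phi_k(\mathbb E^*Q_0,\dots,\mathbb E^*Q_k)=O(\nu)$. As $\Phi_k$ is Lipschitz on $[-1,1]^{k+1}$, Lemma A.1 applied to each $Q_l-\mathbb E^*Q_l$ gives
$$\mathbb E(\mathsf R^{[k]}-\phi_k)^2\lesssim p/n^2+\nu^2/n=o(\nu^4).$$
Consequently $\mathsf R^{[k]}=\mathbb E\mathsf R^{[k]}+o_P(\nu^2)$ for each fixed $k$. Up to $o(\nu^2)$, the means for $k=0,1,2$ are $\nu$, $\nu^2$ and $2\nu^2$.

Lemmas A.3 and A.4 give $\|\Delta\bar x\|^2=O_P(\nu^2)$ and $\|\Delta\|=o_P(1)$. Thus
$$\sum_{k\ge3}|\mathsf R^{[k]}|\le2\|\Delta\bar x\|^2\sum_{k\ge3}\|\Delta\|^{k-2}=o_P(\nu^2).$$
It follows that $\mathbb E\mathsf R^{[k]}=o(\nu^2)$ for each fixed $k\ge3$, and that
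$$\mathsf R=\nu+3\nu^2+o_P(\nu^2),\qquad\sum_{k\le d}\mathbb E\mathsf R^{[k]}=\nu+(4-\chi_d)\nu^2+o(\nu^2). \tag{13}$$

**Step 2. The fitted residuals.** Since $r_i^2=1$, whenever $\Sigma$ is invertible we have
$$\langle r,t\hat r\rangle=1-\bar r^2-u^\top\Sigma^{-1}u=1-\bar r^2-(1-\bar r)\mathsf R=1-\nu+o_P(\nu).$$
Together with (12) and (13), this gives
$$\sum_{k\le d}\widehat{\mathsf R}^{[k]}-\mathsf R=-\chi_d\nu^2+o_P(\nu^2).$$
The left side is linear in the outcome vector. The treated arm has outcome $2r$ and the control arm has outcome $r$, so their difference is again $-\chi_d\nu^2+o_P(\nu^2)$. ∎

### C.2 Proof of Proposition 5

Let $n$ be even, $n_1=n/2$, and fix $c\in(0,1/2)$. Set $x_1=-x_2=c\sqrt n$. Give the other units the values $\pm\sqrt{(1-2c^2)n/(n-2)}$, half with each sign. Let $r_1=r_2=\sqrt n$ and $r_i=-2\sqrt n/(n-2)$ for $i\ge3$. Take $y^{(1)}=r$ and $y^{(0)}=0$. Then $Pr=0$ and $\|r\|_n^2\to2$, and the map $x\mapsto-x$ supplies the symmetry needed for (12).

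In the treated arm, $u$ and $\Delta$ are bounded, and
$$\mathbb E\bar x^2=\frac1{n-1},\qquad u=c(z_1-z_2)+O(n^{-1/2}),\qquad\Delta=-c^2(z_1+z_2)+o_P(1).$$
In the control arm, $z$ and $\bar x$ change sign and $u=0$. For each $\delta$, Assumption 1 therefore holds with $\alpha_n=3c^2$, $\beta_n=3c$ and $\gamma_n=2/\sqrt{\delta n}$. For every $d$,
$$\sqrt n\,\varepsilon_n^{[d]}(\delta)\le144\,c^3/\sqrt\delta. \tag{14}$$

Since $(z_1+z_2)(z_1-z_2)=0$, we have $\Delta u\to0$ in probability, and hence $\mathsf R=\bar xu+o_P(n^{-1/2})$. Cauchy–Schwarz and bounded convergence give
$$\sqrt n\,|\mathbb E\mathsf R^{[0]}|\le\sqrt2\,c+o(1),\qquad\sqrt n\,\mathbb E\mathsf R^{[k]}\to0\quad(k\ge1).$$
Least squares gives $0\le\langle r,t\hat r\rangle\le2\|r\|_n^2$. By (12), $\sqrt n\,|\sum_{k\le d}\widehat{\mathsf R}^{[k]}|\le3c$ for large $n$.

Given $(z_1,z_2)=(1,-1)$, Hájek's theorem shows that $\sqrt n\,\bar x\Rightarrow\mathcal N(2c,1-2c^2)$. The event $\{z_1=1,\ z_2=-1,\ \sqrt n\,\bar x\ge3\}$ thus has limiting probability at least
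$$2\delta_0:=\tfrac14\Pr\big(\mathcal N(0,\tfrac12)\ge3\big),$$
which does not depend on $c$. On this event $\sqrt n\,\mathsf R\ge6c-o_P(1)$, so
$$\sqrt n\,\big|\hat\tau^{[d]}-\tau-\hat\tau^{\rm res}\big|\ge3c-o_P(1).$$
Choose $c$ so small that the right side of (14) is at most $c$ at $\delta=\delta_0$. Then $(\star)$ would allow the last left side to exceed $2c$ with probability at most $\delta_0+o(1)$. It does so with probability at least $2\delta_0-o(1)$, a contradiction. ∎
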